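# THE APPROXIMATION EXPONENT OF EXTENDED ν-SUPPORT VECTOR CLASSIFICATION AND POLYTOPE NORM MAXIMIZATION IS 1/4 UNDER RANDOMIZED ETH, WITH APPLICATION TO NONCONVEX SVR AND INDEX TRACKING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Support vector classification (SVC) and regression (SVR) minimize a *conditional value-at-risk* (CVaR) over a sphere. Outside a certain parameter range this problem is nonconvex. For $m$ samples in dimension $n$, we give a randomized polynomial-time algorithm with approximation factor $O((n\log m)^{1/4})$ in the nonconvex range. It achieves the same factor for the largest Euclidean norm and the diameter of any polytope given by $m$ inequalities, where the classical factor is $O(\sqrt{n/\log n})$. Under the randomized Exponential Time Hypothesis (ETH), we then prove that the exponent $1/4$ is optimal for extended $\nu$-SVC, for the largest norm of a regressor with a given CVaR, and for both polytope problems. For the SVR risk at a fixed norm, we prove only the upper bound. Under the same hypothesis, we finally determine the optimal exponent for minimizing the effective number of assets in index tracking.

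## 1. INTRODUCTION

Takeda, Gotoh and Sugiyama [1] interpreted $\nu$-SVR as minimizing the CVaR of the absolute residuals over regressors of a prescribed norm $C$. Their equivalence holds up to a critical norm $C_\beta$. Beyond it, as they note, the problem is nonconvex. In classification, the corresponding nonconvex problem is *extended $\nu$-SVC* [2, 3]. Local and cutting-plane methods are available for it [3], but they have no polynomial-time approximation guarantee. This paper asks how well CVaR can be minimized once the equivalence with a convex support vector machine is lost.

The question contains a basic problem of nonconvex optimization: maximize the Euclidean norm over a polytope in $\mathbb R^n$ given by $m$ inequalities. For polytopes symmetric about the origin, Nemirovski, Roos and Terlaky [4] obtained the factor $O(\sqrt{\log m})$. For general polytopes, the best polynomial-time factor that we know of is $O(\sqrt{n/\log n})$, due to Brieden et al. [5]. They also showed that this factor is optimal for convex bodies given by an oracle. The hardness results that we know of for norm maximization and quadratic programming over polytopes [6, 7] give only subpolynomial factors.

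We first give an algorithm with factor $O((n\log m)^{1/4})$. It inscribes an approximate ellipsoid of largest *trace* in the feasible set. A large trace yields a long feasible vector by random rounding. If the trace is small, the dual solution yields a short list of directions, one of which is correlated with the optimum.

We then show that, for the problems listed in Theorem 3, the exponent $1/4$ cannot be lowered unless 3SAT with $k$ variables has a randomized algorithm running in time $2^{O(k^{2/3})}$. Such an algorithm would contradict the randomized version of ETH [8]. The reduction combines a rank-metric code with the restricted isometry property and does not use the PCP theorem.

As an application, we consider long-only index tracking with $n$ assets. The smallest effective number of assets can be approximated within $\sqrt n$ and, under the same hypothesis, not within $n^{1/2-\epsilon}$.

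## 2. NONCONVEX CVAR MINIMIZATION

Let $(x_i,y_i)\in\mathbb R^n\times\mathbb R$, $i=1,\dots,m$, be training samples, with $m\ge2$. All input data are rational, and $\|\cdot\|$ is the Euclidean norm. For a loss $f$ and $\beta=1-\nu\in(0,1)$, the CVaR is [9]

$$\phi_\beta(w,b)=\min_\alpha\Big\{\alpha+\frac1{(1-\beta)m}\sum_{i=1}^m[f(w,b;x_i,y_i)-\alpha]^+\Big\}.$$

An algorithm has *factor* $\Gamma$ if it returns a feasible solution whose objective value is within a factor $\Gamma$ of the optimum.

### 2.1. Regression

Let $f=|y-\langle w,x\rangle-b|$. Let $(w_0,b_0)$ minimize $\phi_\beta$ without constraints, and put $C_\beta=\|w_0\|$. The problem of [1] is

$$V(C):=\min\{\phi_\beta(w,b):\|w\|=C\},\tag{1}$$

and its nonconvex range is $C>C_\beta$. We also consider the version with a fixed risk:

$$C(\theta):=\max\{\|w\|:\phi_\beta(w,b)\le\theta\}.\tag{2}$$

These describe the same frontier. For $C\ge C_\beta$ and $\theta\ge\phi_\beta(w_0,b_0)$, convexity of $\phi_\beta$ shows that $V(C)\le\theta$ if and only if $C\le C(\theta)$.

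### 2.2. Classification and Polytopes

For $y_i=\pm1$ and $f=-y(\langle w,x\rangle+b)$, extended $\nu$-SVC is

$$\min\{\phi_\beta(w,b):\|w\|=1\}.\tag{3}$$

Its nonconvex range consists of the instances with positive optimal value [3].

Finally, for a nonempty bounded polytope $P\subset\mathbb R^n$ given by $m$ linear inequalities, norm maximization is

$$\max\{\|w\|:w\in P\}.\tag{4}$$

If $0\in P$, the diameter of $P$ lies between this value and twice this value.

## 3. THE EXPONENT 1/4

### 3.1. Approximation Algorithm

A sublevel set of CVaR can have exponentially many facets. We therefore work with a class of sets containing both these sublevel sets and polytopes.

**Theorem 1** *Let $F(v)=\sum_{i=1}^Nf_i(\langle a_i,v\rangle)$ on $\mathbb R^d$, where each $f_i:\mathbb R\to\mathbb R\cup\{+\infty\}$ is an explicitly given polyhedral convex function. Suppose that $F$ has a finite minimum. Let $S=\{v:F(v)\le\theta\}$ be nonempty, and let $\Pi$ be an $n\times d$ matrix such that $\Pi S$ is bounded. In expected polynomial time, one can find $\hat v\in S$ with*

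$$\max_{v\in S}\|\Pi v\|\le\Big(1+\sqrt{8\kappa\sqrt n}\Big)\|\Pi\hat v\|,\qquad\kappa:=\big\lceil\sqrt{6\ln(32N)}\big\rceil .$$

To use only linear programs, we replace the Euclidean norm by a polyhedral one. Let $\Omega\subset\{\pm1\}^n$ be an explicit sample space of size $O(n^2)$ for four-wise independent uniform signs [10]. Put $|q|_\Omega=\mathbb E_{\xi\in\Omega}|\langle\xi,q\rangle|$. The second moment of $\langle\xi,q\rangle$ is $\|q\|^2$ and the fourth is at most $3\|q\|^4$, so Hölder's inequality gives

$$\|q\|/\sqrt3\le|q|_\Omega\le\|q\|.\tag{5}$$

The algorithm has four steps.

1. Find a minimizer $v_0$ of $F$ and put $t_i=\langle a_i,v_0\rangle$. Find subgradients $\sigma_i\in\partial f_i(t_i)$ with $\sum_i\sigma_ia_i=0$. Put $g_i(t)=f_i(t)-f_i(t_i)-\sigma_i(t-t_i)$.

2. Solve the following linear program in $\bar v\in\mathbb R^d$, $A\in\mathbb R^{d\times n}$, $r_i\in\mathbb R$ and $q_i\in\mathbb R^n$:
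$$\begin{array}{ll}\tau:=\max&\operatorname{tr}(\Pi A)\\ \text{subject to}&q_i=A^\top a_i,\quad|q_i|_\Omega\le r_i\quad(i=1,\dots,N),\\&\sum_i\max_\pm g_i(\langle a_i,\bar v\rangle\pm r_i)\le\theta-F(v_0).\end{array}\tag{6}$$
Let $z_i\in\mathbb R^n$ be optimal multipliers of the equations $q_i=A^\top a_i$.

3. Draw uniform $\xi\in\{\pm1\}^n$ until $|\langle\xi,q_i\rangle|\le\kappa r_i$ for all $i$ and $\|\Pi A\xi\|\ge\tau/(2\sqrt n)$. Record the two points $\bar v\pm A\xi/\kappa$.

4. For each $i$, record a maximizer and a minimizer of $\langle z_i,\Pi v\rangle$ over $S$. Return the recorded point with the largest $\|\Pi v\|$.

Step 3 is the random-sign rounding of [4]. The gain comes from the trace objective. It allows the center $\bar v$ and the shape $A$ to be optimized together, and its dual supplies Step 4. Theorem 1 is proved in Appendix A, and the following consequence in Appendix B.

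**Corollary 2** *The following problems have expected polynomial-time algorithms with factor $O((n\log m)^{1/4})$, uniformly in $\beta$:*

- *problem (1) for $C>C_\beta$;*
- *problem (2) when it is feasible and bounded;*
- *problem (3) when its optimal value is positive;*
- *problem (4) and the diameter of $P$.*

### 3.2. Matching Lower Bound

**Theorem 3** *Fix $\epsilon\in(0,1/4)$ and a rational $\beta\in(0,1)$. Suppose that a randomized polynomial-time algorithm achieves factor $m^{1/4-\epsilon}$, with probability at least $2/3$, for one of the following:*

- *problem (2) when it is feasible and bounded;*
- *problem (3) when its optimal value is positive;*
- *problem (4);*
- *the diameter of $P$.*

*Then 3SAT with $k$ variables has a bounded-error randomized algorithm running in time $2^{O(k^{2/3})}$. The instances used have $n\le m$, so the same conclusion holds for the factor $n^{1/4-\epsilon}$.*

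The proof has two main steps. The first produces the optimal gap in a low-dimensional image of a much larger linear program.

**Lemma 4** *Fix a rational $\delta\in(0,1/8)$. Given a 3-CNF formula with a sufficiently large number $k$ of variables, put $R=2^{\lceil k^{1/3}\rceil}$. In randomized time $2^{O(k^{2/3})}$, one can construct a cone $\mathcal K=\{p\in\mathbb R^M:p\ge0,\ Ep=0\}$, a linear form $\mu$, a linear map $\eta:\mathbb R^M\to\mathbb R^{R^2}$ and an integer $L$ with these properties.*

*(a) For $p\in\mathcal K$, all entries of $p$ and $\eta(p)$ lie in $[0,\mu(p)]$. The entries of $p$ sum to $L\mu(p)$, and those of $\eta(p)$ sum to $R\mu(p)$.*

*(b) If the formula is satisfiable, some $p\in\mathcal K$ has $\mu(p)=1$ and $\eta(p)\in\{0,1\}^{R^2}$.*

*(c) If it is unsatisfiable, then with probability $1-o(1)$, every $p\in\mathcal K$ satisfies $\|\eta(p)\|^2\le R^{2\delta}\mu(p)^2$.*

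The norm is thus $\sqrt R$ in case (b) and at most $R^\delta$ in case (c), when $\mu(p)=1$. This gap is almost the fourth root of the dimension $R^2$. The second step makes the $M$ auxiliary variables negligible in the exponent.

**Lemma 5** *For $\delta$ and a formula as in Lemma 4, one can construct in randomized time $2^{O(k^{2/3})}$ a rational $\gamma\in(0,1]$ and a possibly empty polytope*

$$Q=\Big\{\pi\in\mathbb R^N:\pi\ge0,\ \sum_i\pi_i=1,\ E'\pi=e\Big\},$$

*where $N\to\infty$ with $k$. If the formula is satisfiable, some $\pi\in Q$ has $\|\pi\|\ge N^{1/4-2\delta}\gamma$. Otherwise, with probability $1-o(1)$, every $\pi\in Q$ has $\|\pi\|\le\gamma$.*

Lemmas 4 and 5 and Theorem 3 are proved in Appendices C, D and E.

## 4. APPLICATION: CONCENTRATED PORTFOLIOS FOR INDEX TRACKING

### 4.1. Model

Let $R_t\in\mathbb R^n$ be the asset returns and $I_t$ the index return in period $t=1,\dots,T$. Let $\mathcal P_\theta$ be the set of portfolios $\pi\ge0$ with $\sum_i\pi_i=1$ whose tracking errors $|I_t-R_t^\top\pi|$ have CVaR at most $\theta$.

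The convex tracking model of [1] bounds $\|\pi\|$ from above, which favors diversification. An investor who wants few significant positions needs a large norm instead. Since $1/\|\pi\|^2$ is the *effective number of assets*, that investor's problem is

$$\min\{1/\|\pi\|^2:\pi\in\mathcal P_\theta\}.\tag{7}$$

### 4.2. An Algorithm with the Optimal Exponent

Pilanci, El Ghaoui and Chandrasekaran [11] proposed to find sparse probability vectors by maximizing $\|\pi\|_\infty$. Here this takes $n$ linear programs.

**Corollary 6** *If $\mathcal P_\theta\ne\emptyset$, a maximizer $\hat\pi$ of $\|\pi\|_\infty$ over $\mathcal P_\theta$ solves (7) within a factor $\sqrt n$. For any fixed $\epsilon\in(0,1/2)$, a randomized polynomial-time algorithm with factor $n^{1/2-\epsilon}$ implies the conclusion of Theorem 3 for 3SAT, even if $\theta=0$.*

*Proof.* Every portfolio has norm at least $1/\sqrt n$. Hence, for $\pi\in\mathcal P_\theta$,

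$$\|\pi\|^2\le\|\pi\|_\infty\le\|\hat\pi\|_\infty\le\|\hat\pi\|\le\sqrt n\,\|\hat\pi\|^2 .$$

For the lower bound, apply Lemma 5 with $\delta<\epsilon/4$, and reject the formula if $Q$ is empty. Use the rows of $E'$ as the $R_t$ and the entries of $e$ as the $I_t$. Then $\mathcal P_0=Q$ and $n=N$, and the gap in (7) is $n^{1/2-4\delta}$. □

## 5. CONCLUSIONS

Under randomized ETH, extended $\nu$-SVC, fixed-risk nonconvex SVR, and norm maximization and diameter for polytopes all have approximation exponent $1/4$. The upper bound is unconditional and also covers fixed-norm nonconvex SVR.

Two questions remain open. First, our lower bound does not cover multiplicative approximation of $V(C)$ in (1), because the regression instances of Appendix E add a large constant to the risk. Second, our reduction is randomized and of subexponential size. We do not know whether the same threshold follows from $\mathrm P\ne\mathrm{NP}$.

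## A. PROOF OF THEOREM 1

The subgradients in Step 1 exist by the sum rule for polyhedral functions, and linear programming finds them. They give

$$F(v)=F(v_0)+\sum_ig_i(\langle a_i,v\rangle),\qquad g_i\ge0,\qquad g_i(t_i)=0.\tag{8}$$

Program (6) is feasible: take $\bar v=v_0$ and all other variables zero.

**Rounding.** Take any feasible solution of (6). By (5), $\|q_i\|\le\sqrt3\,r_i$. By Hoeffding's inequality, the probability that $|\langle\xi,q_i\rangle|>\kappa r_i$ for some $i$ is at most $2Ne^{-\kappa^2/6}\le1/16$.

The variable $Z=\|\Pi A\xi\|^2$ satisfies

$$\mathbb EZ=\|\Pi A\|_F^2\ge\operatorname{tr}(\Pi A)^2/n,\qquad\mathbb EZ^2\le3(\mathbb EZ)^2 .$$

The second bound follows from the fourth-moment bound for each row of $\Pi A$ and the triangle inequality in $L^2$. The Paley–Zygmund inequality gives $\mathbb P\{Z\ge\mathbb EZ/4\}\ge3/16$. So, with probability at least $1/8$,

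$$|\langle a_i,A\xi\rangle|\le\kappa r_i\ \text{ for all }i,\qquad\|\Pi A\xi\|\ge\frac{\operatorname{tr}(\Pi A)}{2\sqrt n}.$$

For such $\xi$, the number $\langle a_i,\bar v\pm A\xi/\kappa\rangle$ is within $r_i$ of $\langle a_i,\bar v\rangle$. Convexity of $g_i$, (6) and (8) show that both points $\bar v\pm A\xi/\kappa$ lie in $S$. The image under $\Pi$ of one of them has norm at least $\|\Pi A\xi\|/\kappa$.

Since $\Pi S$ is bounded, $\tau$ is therefore finite. Step 3 takes at most eight trials on average, and $\rho:=\|\Pi\hat v\|$ satisfies

$$\tau\le2\kappa\sqrt n\,\rho.\tag{9}$$

**Duality.** By linear programming duality,

$$\operatorname{tr}(\Pi A)+\sum_i\langle z_i,q_i-A^\top a_i\rangle\le\tau$$

for every $A$ and every $(\bar v,r,q)$ satisfying the inequality constraints of (6). Since $A$ is free,

$$\Pi=\sum_iz_ia_i^\top,\qquad\sum_i\langle z_i,q_i\rangle\le\tau.\tag{10}$$

Given $v\in S$, choose

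$$\bar v=\frac{v+v_0}2,\qquad r_i=\frac{|\langle a_i,v-v_0\rangle|}2,\qquad q_i=\frac{r_iz_i}{\|z_i\|},$$

with $q_i=0$ if $z_i=0$. The two numbers $\langle a_i,\bar v\rangle\pm r_i$ are $\langle a_i,v\rangle$ and $t_i$. By (5) and (8), the inequality constraints of (6) hold. Hence

$$\sum_i\|z_i\|\,|\langle a_i,v-v_0\rangle|\le2\tau.\tag{11}$$

Put $\omega=\Pi(v-v_0)$. Step 4 ensures that $|\langle z_i,\Pi v'\rangle|\le\rho\|z_i\|$ for all $v'\in S$, so $|\langle z_i,\omega\rangle|\le2\rho\|z_i\|$. By (9)–(11),

$$\|\omega\|^2=\sum_i\langle z_i,\omega\rangle\langle a_i,v-v_0\rangle\le4\rho\tau\le8\kappa\sqrt n\,\rho^2.$$

We include $v_0$ among the recorded points, so $\|\Pi v_0\|\le\rho$. The triangle inequality completes the proof. □

## B. PROOF OF COROLLARY 2

Write $\Gamma$ for the factor in Theorem 1. In each application below, $N\le2m+1$.

For (4), let the $f_i$ be the convex indicator functions of the inequalities. For the diameter, first translate a point of $P$ to the origin.

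For (2), put $v=(w,b,\alpha)$ and $\Pi v=w$. The losses are nonnegative, so we may impose $\alpha\ge0$. Then $[|r|-\alpha]^+=[r-\alpha]^++[-r-\alpha]^+$, and the CVaR objective has the form required by Theorem 1.

For (3), use the same variables with $\alpha$ free. If the optimal value $V$ is positive, homogeneity and continuity give $\phi_\beta\ge0$ and $\max\{\|w\|:\phi_\beta\le1\}=1/V$. Apply Theorem 1 and normalize its output.

For (1), let $\psi(z)$, with $z=(z_w,z_b)$, be the CVaR of the numbers $|\langle z_w,x_i\rangle+z_b|$. This is a seminorm, and moving $(w,b)$ by $z$ changes $\phi_\beta$ by at most $\psi(z)$. If $\psi(z)=0$ for some $z\ne0$, then $z_w\ne0$, and moving from $(w_0,b_0)$ along $z$ to the sphere is optimal.

Otherwise $\{\psi\le1\}$ is bounded. Use Theorem 1 to find a point $z'$ in it that maximizes $\|z_w\|$ within $\Gamma$, with its sign chosen so that $\langle w_0,z'_w\rangle\ge0$. Let $z''$ maximize $\langle w_0,z_w\rangle$ over the same set.

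Let $(w_0,b_0)+z^*$ solve (1), and put $V=V(C)$. The triangle inequality gives $\psi(z^*)\le2V$. Moreover,

$$\Delta:=C^2-C_\beta^2=\|z_w^*\|^2+2\langle w_0,z_w^*\rangle .$$

If $\|z^*_w\|^2\ge\Delta/2$, then $\|4\Gamma Vz'_w\|^2\ge\Delta$. Otherwise $2\langle w_0,z_w^*\rangle\ge\Delta/2$, and then $2\langle w_0,4Vz''_w\rangle\ge\Delta$. So one of the rays from $(w_0,b_0)$ along $z'$ and $z''$ meets the sphere at a step of at most $4\Gamma V$. The better intersection point has risk at most $(1+4\Gamma)V$. □

## C. PROOF OF LEMMA 4

We use consistent local distributions, as in [12], and the linearized polynomials that define Gabidulin codes [13]. We also need the following form of the restricted isometry theorem of [14].

**Lemma 7** ([15, Theorem 12.31]) *There is an absolute constant $C_0$ with the following property. Sample $R$ rows independently and uniformly from a $2^h\times2^h$ Hadamard matrix with entries $\pm1$, and divide them by $\sqrt R$ to form $W$. If $B$ is a positive integer with $R\ge C_0Bh^4$, then with probability $1-o(1)$ as $h\to\infty$, we have $\|Wq\|^2\le\frac32\|q\|^2$ for all $q$ with at most $B$ nonzero entries.*

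On this event, every probability vector $q$ satisfies

$$\|Wq\|^2\le3\big(\|q\|^2+1/B\big).\tag{12}$$

To see this, sort the entries of $q$ in decreasing order and cut them into blocks of size $B$. Each block after the first has norm at most $B^{-1/2}$ times the sum of the preceding block. Thus $\|Wq\|\le\sqrt{3/2}\,(\|q\|+B^{-1/2})$.

### C.1. The cone

Put $c=\lceil k^{1/3}\rceil$, $t=\lceil\delta c\rceil$ and $\ell=\lceil k/(tc)\rceil$. Let $\mathbb F$ be the field with $R=2^c$ elements. Store an assignment, padded with unused bits, in a matrix $X\in\mathbb F^{t\times\ell}$ with $c$ bits per entry. Denote its columns by $X_1,\dots,X_\ell$, and number its rows $0,\dots,t-1$. For $\chi\in\mathbb F$, put

$$\bar\chi=(\chi,\chi^2,\chi^4,\dots,\chi^{2^{t-1}})^\top .$$

A *view* is one of the following $\mathbb F_2$-linear maps of $X$:

- the *row view* $\bar\chi^\top X\in\mathbb F^\ell$, for $\chi\in\mathbb F$;
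- the *column view* $(Xu,(X_j)_{j\in J})$, for $u\in\mathbb F^\ell$ and $J\subset\{1,\dots,\ell\}$ with $|J|\le3$.

Let $L$ be the number of views. A vector $p\in\mathcal K$ consists of a nonnegative measure on the image of each view, subject to two kinds of equations.

1. If an $\mathbb F_2$-linear functional $\lambda(X)$ factors through two views, then $(-1)^{\lambda}$ has the same integral under both measures.
2. A column view gives zero weight to every value that falsifies a clause whose variables all lie in its columns $J$.

Taking $\lambda=0$ shows that all the measures have the same mass, which we call $\mu(p)$. The number of variables is

$$M\le R^{\ell+1}+(\ell+1)^3R^{\ell+4t}=2^{O(k^{2/3})},$$

and the equations can be listed in time $2^{O(k^{2/3})}$.

When $\mu(p)=1$, Fourier inversion shows that a linear map factoring through several views has the same law under each. For such a map $\Lambda$, write $\operatorname{col}(\Lambda)$ for its collision probability, that is, the sum of the squares of its probabilities. No joint law of the whole matrix $X$ is assumed.

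### C.2. The map η

Squaring is an automorphism of $\mathbb F$, so

$$H_u(X):=\sum_{i=0}^{t-1}\big((Xu)_i\big)^{2^{-i}}\in\mathbb F$$

is an $\mathbb F_2$-linear function of $Xu$. The trace $\operatorname{Tr}:\mathbb F\to\mathbb F_2$ is invariant under squaring. Therefore

$$\operatorname{Tr}(\chi H_u(X))=\operatorname{Tr}(\bar\chi^\top Xu).\tag{13}$$

Draw $u_1,\dots,u_R$ independently and uniformly from $\mathbb F^\ell$. For $i\le R$ and $a\in\mathbb F$, let $\eta_{i,a}(p)$ be the weight of the event $H_{u_i}=a$ in the column view $(u_i,\emptyset)$.

Property (a) is immediate. For (b), use the point masses given by a satisfying assignment.

Identity (13) is the reason that only $R$ seeds are needed. For fixed $\chi$, its right side depends on a single row view, whatever $u$ is. We can therefore apply (12) to the law of that view.

### C.3. Proof of (c)

Suppose that the formula is unsatisfiable. By homogeneity, assume $\mu(p)=1$.

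**Step 1: some $u$ has $\operatorname{col}(Xu)\le9\ell/(4R)$.** Take two independent samples from the view $(u,\{j\})$. Let $e_{u,j}$ be the probability that they agree in $Xu$ and differ in $X_j$.

Fix $j$ and all coordinates of $u$ except the $j$th. The $R$ resulting views determine one another, so their probabilities $e_{u,j}$ can be computed from the same pair of samples. If the two values of $X_j$ differ, at most one choice of the $j$th coordinate makes the two values of $Xu$ agree. Thus $\mathbb E_ue_{u,j}\le1/R$, and we can fix $u$ with

$$\sum_je_{u,j}\le\ell/R.\tag{14}$$

Let $a$ be a value of $Xu$ with positive probability. Each Boolean variable has the same conditional law, given $Xu=a$, in every view $(u,J)$ containing its column. Round each variable to its more likely conditional value. The resulting assignment falsifies some clause.

In a view containing that clause, the clause holds with conditional probability one. So one of its at most three variables differs from its rounded value with conditional probability in $[1/3,1/2]$. Two conditionally independent samples differ in that variable, and hence in its column, with probability at least $4/9$.

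Multiplying by $\mathbb P\{Xu=a\}^2$ and summing over $a$ gives $\sum_je_{u,j}\ge\frac49\operatorname{col}(Xu)$. Together with (14), this proves Step 1.

**Step 2: the row views have small total collision probability.** Keep this $u$. The scalar $\bar\chi^\top Xu$ factors through both $\bar\chi^\top X$ and $Xu$. In particular,

$$\operatorname{col}(\bar\chi^\top X)\le\operatorname{col}(\bar\chi^\top Xu).$$

Compute the right side from two independent samples of $Xu$, with difference $D\in\mathbb F^t$. If $D\ne0$, then $\bar\chi^\top D$ is a nonzero polynomial in $\chi$ of degree at most $2^{t-1}$. It therefore has at most $2^{t-1}$ roots. Summing over $\chi$ yields

$$\sum_{\chi\in\mathbb F}\operatorname{col}(\bar\chi^\top X)\le2^{t-1}+R\operatorname{col}(Xu)\le R^\delta+9\ell/4.\tag{15}$$

**Step 3: the sampled seeds.** The matrix $\big((-1)^{\operatorname{Tr}(z^\top u)}\big)_{u,z\in\mathbb F^\ell}$ is a Hadamard matrix of order $2^h$, where $h=c\ell$. Form $W$ from its rows $u_1,\dots,u_R$, and put $B=\lfloor R/(C_0h^4)\rfloor$. For large $k$ we have $B\ge1$, and (12) holds with probability $1-o(1)$. This event does not depend on $p$.

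Let $q_\chi$ be the law of $\bar\chi^\top X$. By (13), the Fourier coefficient at $\chi$ of the law of $H_{u_i}$ is $\sqrt R\,(Wq_\chi)_i$. Parseval's identity on $\mathbb F$, followed by (12) and (15), gives

$$\|\eta(p)\|^2=\sum_{\chi\in\mathbb F}\|Wq_\chi\|^2\le3\Big(R^\delta+\frac{9\ell}4+\frac RB\Big).$$

Both $\ell$ and $R/B$ are polynomially bounded in $k$. So the right side is at most $R^{2\delta}$ for large $k$. □

## D. PROOF OF LEMMA 5

We repeat Lemma 4 along a tree. A tensor power would raise $M$ to the depth of the repetition, whereas the tree pays the factor $M$ only once.

Let $K$ be the least positive integer with $R^{\delta K}\ge M$, and put $s=R^K$. Take the complete $R^2$-ary tree of depth $K$. Give each internal node a vector $p\in\mathcal K$, whose *mass* is $\mu(p)$. Give each leaf one nonnegative variable, which is its mass.

Require that the root has mass one, and that the $i$th child of a node carrying $p$ has mass $\eta_i(p)$. These are linear equations in $N$ nonnegative variables, where

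$$s^2\le N\le(M+1)s^2\le2s^{2+\delta}=2^{O(k^{2/3})}.$$

By Lemma 4(a), all variables lie in $[0,1]$, and the masses at depth $j$ sum to $R^j$. So the leaf variables sum to $s$, and the others sum to $L\sum_{j<K}R^j$.

If the formula is satisfiable, take $p$ from Lemma 4(b). Put $p$ at each internal node of mass one and $0$ at the others. Exactly $s$ leaves then have mass one, so the leaf vector has squared norm $s$.

On the event of Lemma 4(c), the sum of squared masses grows by a factor of at most $R^{2\delta}$ per level. Every feasible leaf vector then has squared norm at most $s^{2\delta}$.

Now divide all non-leaf variables by $N$, so that they contribute at most $1$ to the squared norm. The sum of all coordinates is a known constant $\Sigma\ge s$. Dividing by $\Sigma$ gives $Q$. Put $\gamma=\lceil2s^\delta\rceil/\Sigma$, which is at most $1$ for large $k$.

In the unsatisfiable case, all points of $Q$ have norm at most $\gamma$. In the satisfiable case, some $\pi\in Q$ has

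$$\frac{\|\pi\|}\gamma\ge\frac{s^{1/2-\delta}}3\ge\frac{(N/2)^{1/4-\delta}}3\ge N^{1/4-2\delta}$$

for large $k$. Here we used $(2+\delta)(1/4-\delta)\le1/2-\delta$. □

## E. PROOF OF THEOREM 3

Apply Lemma 5 with $\delta\le\epsilon/4$, and put $g=N^{1/4-2\delta}$. We work on the event that its conclusion holds. For a bounded set $S$, write $\operatorname{rad}S=\sup_{w\in S}\|w\|$.

**Polytopes.** If $Q$ is empty, reject the formula. Otherwise compute a rational point $\pi^0$ in its relative interior by linear programming. Accept if $\|\pi^0\|>\gamma$. If not, reject when $Q=\{\pi^0\}$.

In the remaining case, use Gram–Schmidt orthogonalization and rational scaling to find an orthogonal basis of the span of $Q-\pi^0$ with lengths in $[1,2]$. Let $U$ have this basis as its columns. Every coordinate with $\pi^0_i=0$ vanishes on all of $Q$. Hence

$$P:=\{w:\pi^0+Uw\ge0\}=\{w:\langle a_i,w\rangle\le1\text{ for all }i\}$$

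for at most $N$ rational vectors $a_i$. Since $\|w\|\le\|Uw\|\le2\|w\|$, we have:

- $\operatorname{rad}P\ge(g-1)\gamma/2$ if the formula is satisfiable;
- $\operatorname{rad}P\le2\gamma$ if it is unsatisfiable;
- $\operatorname{rad}P\le2$ in either case.

This gives a gap of at least $(g-1)/8$ for both (4) and the diameter.

**A sum of hinge losses.** Add one coordinate $\omega$, write $\tilde w=(w,\omega)$, and define vectors $\zeta_i$ by

$$G(\tilde w)=[\omega/\gamma]^++\sum_i[\langle a_i,w\rangle-\omega/\gamma]^+=:\sum_i[\langle\zeta_i,\tilde w\rangle]^+ .$$

Since $P$ is bounded, $a(w):=\max_i\langle a_i,w\rangle$ is nonnegative. We have $G(\tilde w)\ge a(w)$, with equality at $\omega=\gamma a(w)$. Also, $G(\tilde w)\le1$ forces $|\omega|\le\gamma$. Therefore

$$\operatorname{rad}P\le\operatorname{rad}\{G\le1\}\le\operatorname{rad}P+\gamma\le3.\tag{16}$$

Pad the list of vectors $\zeta_i$ with zeros to length $m'=\lceil(N+1)/\min(\beta,1-\beta)\rceil$. At most $(1-\beta)m'$ of the numbers $\langle\zeta_i,\tilde w\rangle$ are positive, and at most $\beta m'$ are negative. Thus $\alpha=0$ is optimal in the definition of their CVaR. That CVaR equals $c_0G(\tilde w)$, where $c_0=1/((1-\beta)m')$.

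**Classification.** Use the $m=2m'$ samples $(-\zeta_i,+1)$ and $(\zeta_i,-1)$. Their losses are $\langle\zeta_i,\tilde w\rangle\mp b$. The CVaR is convex and even in $b$, so $b=0$ is optimal. By homogeneity, the optimal value of (3) is

$$c_0/\operatorname{rad}\{G\le1\}>0.$$

**Regression.** Put $Y=3\max_i\|\zeta_i\|_1$, and use the samples $(-\zeta_i,Y)$ and $(\zeta_i,-Y)$. Their losses are $|Y+\langle\zeta_i,\tilde w\rangle\mp b|$, so again $b=0$ is optimal. We have

$$\phi_\beta(\tilde w,0)\ge Y+c_0G(\tilde w),$$

with equality when $\|\tilde w\|\le3$. By (16), the optimal value of (2) at $\theta=Y+c_0$ is exactly $\operatorname{rad}\{G\le1\}$.

In every case $n\le m=O_\beta(N)$, and the optimal values for satisfiable and unsatisfiable formulas are separated by known thresholds with ratio at least $(g-1)/8$. For large $k$, this exceeds $m^{1/4-\epsilon}$. The assumed algorithm therefore decides satisfiability, with bounded error, in time $2^{O(k^{2/3})}$. □
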